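# Critical Radii for Distributionally Robust Intensity Estimation with Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Kleywegt proposed to estimate the intensity of a Poisson process by maximizing the worst-case likelihood over a Wasserstein ball of point processes. They tuned the radius by cross-validation, and argued in general terms that the distance from the data to the truth is not the radius to use. We determine which radius this estimator needs, given $N$ sample paths on $[0,1]^d$. For Lipschitz intensities and $L^1$ loss, we find the following.

(i) On the line, the worst-case risk at radius $\theta$ has order $(N\theta)^{-1}+\sqrt\theta$. The best radius is therefore of order $N^{-2/3}$, far below the distance to the truth.

(ii) In the plane, the best fraction of that distance to use is $1/\sqrt2$. A smaller fraction $\rho$ gives the error $N^{-\rho^2/2+o(1)}$.

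(iii) In dimension $d\ge3$, the best fraction is $1$. Every smaller fraction is inconsistent, and every larger one loses a power of $N$ in the worst case.

(iv) One data-driven rule finds the right radius in all dimensions: use the distance from the data to its own histogram.

*MSC:* 90C15, 62G05, 60D05.

## 1. Introduction

A decision maker observes independent sample paths $\hat\xi^1,\dots,\hat\xi^N$ of a Poisson process on $Q=[0,1]^d$ and wants to estimate its intensity $a_0$. The likelihood is unbounded unless the candidate intensities are restricted. Gao and Kleywegt [13, Section 4.2] showed how distributionally robust stochastic optimization (DRSO) can take the place of such a restriction.

Let the distance between two paths be the smallest total Euclidean length of a matching of their points, and infinity if the numbers of points differ. Let $\mathfrak M$ consist of the point processes within 1-Wasserstein distance $\theta>0$ of the empirical law $N^{-1}\sum_i\delta_{\hat\xi^i}$. The estimator $\hat a_\theta$ solves

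$$
\min_a\ \Big\{\int_Q a\,dx+\sup_{\mu\in\mathfrak M}\mathbb E_{\xi\sim\mu}\Big[-\int_Q\log a\,d\xi\Big]\Big\}. \tag{DRSO}
$$

The experiments in [13] take $d=1$ and piecewise constant $a$, and show little sensitivity to the number of pieces. We allow any $d$ and minimize over all Borel functions with bounded logarithm. The radius is then the only tuning parameter, and we ask how large it should be.

### 1.1. Motivation: Two Competing Rules for the Radius

One common rule makes the ball large enough to reach the truth, which requires $\theta$ of order $N^{-1/d}$ when $d\ge3$ [18]. Another takes $\theta$ of order $N^{-1/2}$ in every dimension [7, 12]. In their remark on choosing the radius, Gao and Kleywegt support the second rule and advise against using the distance to the truth even when it is known. For (DRSO), errors in either direction are costly.

**Example 1.** If $\theta=o(N^{-1/d})$, then almost all mass stays within distance $o(N^{-1/d})$ of the observed points, so the estimate consists of spikes. On the other hand, the intensity $1+q^{-1}\cos(2\pi qx_1)$ is within Wasserstein distance $O(q^{-2})$ of a constant, but at $L^1$ distance of order $q^{-1}$ from it. A surplus $\varepsilon$ in the radius can therefore erase features of height $\sqrt\varepsilon$.

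We show that the advice in [13] is right for this estimator when $d\le2$, although $N^{-1/2}$ is not the right replacement. When $d\ge3$, the distance to the truth is asymptotically the radius to use.

### 1.2. Related Work

Parametric robust likelihood estimation is studied in [19]. The link between robust logarithmic loss and maximum entropy is classical [14], and Vargas and Velasco [20] characterize and compute entropy minimizers on Wasserstein balls. Proposition 1 is a version of these facts. The $N^{-1/2}$ rules [7, 12] restrict the complexity of the loss class and do not cover (DRSO). We know of no earlier consistency criterion or convergence rate for this estimator.

Choosing the smoothest density within a prescribed distance of the data is a discrepancy principle. It has been studied on the line for Kolmogorov-type distances [9, 17]. For maximum likelihood over Lipschitz classes with $d\ge3$, the general theory of Birgé and Massart [6] gives the rate $N^{-1/(2d)}$. This turns out to be the exact rate of (DRSO) above the critical radius, while the critical radius does better.

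We rely on the asymptotics of random matching [1, 5, 10, 11]. The planar limit for linear cost was obtained recently, on the torus by Armegioiu, Goldman, Grotto and Trevisan [3] and on the square by Huang, Wang, Wu and Meng [15]. We also need to compare boundary conditions; see [15] for the plane, and [5, 16] for that problem when $d\ge3$. We require a comparison with a rate and with affine boundary values, and prove one in the Appendix.

The pair of quantities used there is modeled on stochastic homogenization [4], and the use of a Poisson-equation flux follows [2]. The strict convexity of the Gaussian value function in [3] is an analogue of our Lemma 5(ii).

### 1.3. Main Contributions

Let $W$ be the smallest radius at which $\mathfrak M$ contains a process with intensity proportional to $a_0$. We call $W$ the distance to the truth. The results cover all Hölder exponents $\alpha\in(0,1]$, and we summarize them for $\alpha=1$.

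- *Risk on the line.* We find the order of the worst-case risk at every radius in $[1/N,1]$ (Theorem 1). The radius $N^{-2/3}$ attains the minimax rate $N^{-1/3}$. The radius $N^{-1/2}$ attains only $N^{-1/4}$.

- *Necessary and sufficient conditions for consistency.* For $d\le2$, a vanishing radius is consistent if and only if $N^{1/d}\theta\to\infty$. For $d\ge3$, it is consistent if and only if $\theta\ge(1-o(1))W$ (Theorem 2).

- *The critical ratio.* If $\theta/W\to\rho$, the $L^1$ error behaves as follows (Theorem 3). The middle error column uses the data-driven radius $\hat\theta$ defined in (3), and the last column is a worst-case order.

| | $\rho_*$ | $\rho<\rho_*$ | $\hat\theta\sim\rho_*W$ | $\rho>\rho_*$ |
|---|---|---|---|---|
| $d=2$ | $1/\sqrt2$ | $N^{-\rho^2/2+o(1)}$ | $o\big((\log N/N)^{1/4}\big)$ | $(\log N/N)^{1/4}$ |
| $d\ge3$ | $1$ | order $1$ | $O(N^{-1/(2d)-c})$, $c>0$ | $N^{-1/(2d)}$ |

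Section 2 collects notation and known facts. Section 3 reformulates the estimator and gives the transport estimates, which Section 4 uses to prove the theorems. Sections 5 and 6 discuss the results and conclude. The proof of Lemma 3 is in the Appendix.

## 2. Notation and Preliminaries

We identify densities with measures and write $\langle\phi,m\rangle=\int\phi\,dm$. Let $\mathcal L$ be the set of 1-Lipschitz functions on $Q$ with Lebesgue mean zero. For measures of equal mass, $W_1(m,m')=\sup_{\phi\in\mathcal L}\langle\phi,m-m'\rangle$. For unequal masses, $W_1=\infty$. The divergence $\mathrm{KL}(b|a)=\int(b\log(b/a)-b+a)$ satisfies

$$
\frac{\|b-a\|_1^2}{2\int(a+b)}\le \mathrm{KL}(b|a)\le\int\frac{(b-a)^2}{a}. \tag{1}
$$

Fix $\alpha\in(0,1]$ and $L>0$. Put $\gamma=\alpha/(1+\alpha)$ and

$$
\mathcal A=\{a:\ |\log a|\le L,\ \ |\log a(x)-\log a(y)|\le L|x-y|^\alpha\}.
$$

The true intensity $a_0\in\mathcal A$ may depend on $N$, so our asymptotic statements are uniform over $\mathcal A$. Positive constants $c,C$ depend only on $d,\alpha,L$ and on parameters fixed in the statement at hand. "W.h.p." means with probability tending to one. Set

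$$
m=\frac1N\sum_i\hat\xi^i,\qquad M=m(Q),\qquad f=m-a_0,\qquad \bar a=\frac{M}{\int a_0}\,a_0,
$$

$$
W=W_1(m,\bar a),\qquad \mathcal E(\theta)=\|\hat a_\theta-a_0\|_1 .
$$

Thus $Nm$ is a Poisson process with intensity $Na_0$. We put $\hat a_\theta=0$ if $M=0$. The event $\Omega=\{0<M\le2e^L\}$ fails with probability at most $Ce^{-cN}$. Finally, let

$$
\omega(n)=\begin{cases}n^{-1/2},&d=1,\\ \sqrt{\log(2+n)/n},&d=2,\\ n^{-1/d},&d\ge3.\end{cases}
$$

We use three known facts. In the first two, $\Pi$ is a Poisson process on $Q$ whose mean measure $\Lambda$ has mass at most $n$.

**(F1)** The empirical measure of $j$ independent samples from any law on $Q$ has expected $W_1$ distance at most $C\omega(j)$ from that law [1, 8]. Conditioning on the number of points gives
$$\mathbb E\sup\{\langle\phi,\Pi-\Lambda\rangle:\mathrm{Lip}(\phi)\le1,\ |\phi|\le1\}\le Cn\,\omega(n).$$

**(F2)** If adding one point to $\Pi$ always changes $Z=Z(\Pi)$ by at most $\delta$, then $\mathrm{Var}\,Z\le n\delta^2$, and $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{Cn\delta^2t^2}$ for $0\le t\le1/\delta$ [21].

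**(F3)** For $d\ge2$ and the uniform law on $Q$, the expected distance in (F1) is asymptotic to $\beta\,\omega(j)$ for some $\beta=\beta_d\in(0,\infty)$. See [10, 11] for $d\ge3$ and [15, Theorem 1.1] for $d=2$.

## 3. Reformulation and Transport Estimates

### 3.1. Structure of the Estimator

Let $\mathcal B_\theta=\{m':W_1(m',m)\le\theta\}$.

**Proposition 1 (Maximum entropy).** *Let $M>0$. The mean measures of the processes in $\mathfrak M$ form the set $\mathcal B_\theta$. Problem (DRSO) has a solution $\hat a=\hat a_\theta$, unique up to null sets. It belongs to $\mathcal B_\theta$, and $\int\hat a\log\hat a\le\int b\log b$ for every density $b\in\mathcal B_\theta$.*

*Proof.* If $\phi$ is 1-Lipschitz, so is $\xi\mapsto\langle\phi,\xi\rangle$. Hence all mean measures lie in $\mathcal B_\theta$. Conversely, given $m'\in\mathcal B_\theta$, move each point of a uniformly chosen observed path according to an optimal coupling of $m$ and $m'$. The resulting process lies in $\mathfrak M$ and has mean measure $m'$.

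Consider $J(u)=\int e^u-\langle u,m\rangle+\theta\,\mathrm{Lip}(u)$. With $\lambda=\mathrm{Lip}(u)$ and $t=\max u-d\log(1+\lambda)$, we have
$$J(u)\ge ce^t-Mt+\theta\lambda-Md\log(1+\lambda).$$
By Arzelà–Ascoli, $J$ has a minimizer $u$. Put $\hat a=e^u$.

Perturbing $u$ in a Lipschitz direction $\phi$ gives $\langle\phi,m-\hat a\rangle\le\theta\,\mathrm{Lip}(\phi)$, so $\hat a\in\mathcal B_\theta$. Differentiating $J(tu)$ at $t=1$ gives $\langle u,m-\hat a\rangle=\theta\,\mathrm{Lip}(u)$. Therefore $\langle u,m'\rangle\ge\langle u,\hat a\rangle$ for all $m'\in\mathcal B_\theta$.

It follows that the objective of (DRSO) at $\hat a$ equals $\int(\hat a-\hat a\log\hat a)$. At any other $a$ it is at least $\int(a-\hat a\log a)$, which is larger by $\mathrm{KL}(\hat a|a)$. Finally, $\int\hat a\log\hat a\le\int b\log\hat a\le\int b\log b$. ∎

**Lemma 1 (Comparison).** *On $\Omega$, every density $b\in\mathcal B_\theta$ satisfies the following.*

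*(i) $\|\hat a-1\|_1\le C\|b-1\|_2$.*

*(ii) For every $\ell>0$,*
$$\mathcal E(\theta)^2\le C\big(\|b-a_0\|_2^2+\ell^{2\alpha}+\ell^{\alpha-1}\langle g_\ell,b-\hat a\rangle_+\big),$$
*where $g_\ell$ depends only on $a_0$ and $\ell$, with $\mathrm{Lip}(g_\ell)\le1$ and $\mathrm{Lip}(\nabla g_\ell)\le1/\ell$.*

*(iii) $\mathcal E(\theta)\le C\big(\|b-a_0\|_2+W_1(b,\hat a)^\gamma\big)$, where $W_1(b,\hat a)\le2\theta$.*

*Proof.* Proposition 1 gives $\mathrm{KL}(\hat a|a)\le\mathrm{KL}(b|a)+\langle\log a,b-\hat a\rangle$. Taking $a=1$ and using (1) proves (i).

For (ii), take $a=a_0$. Extend $\log a_0$ to $\mathbb R^d$ by projecting onto $Q$, and mollify at scale $\ell$. The result $\tilde u$ satisfies $|\tilde u-\log a_0|\le C\ell^\alpha$, $|\nabla\tilde u|\le C\ell^{\alpha-1}$ and $|\nabla^2\tilde u|\le C\ell^{\alpha-2}$. Put $g_\ell=\ell^{1-\alpha}\tilde u/C$. By (1),
$$\mathcal E^2\le C\big(\|b-a_0\|_2^2+\ell^\alpha(\mathcal E+\|b-a_0\|_2)+\ell^{\alpha-1}\langle g_\ell,b-\hat a\rangle_+\big),$$
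and Young's inequality gives (ii). For (iii), take $\ell^{1+\alpha}=W_1(b,\hat a)$. ∎

### 3.2. Histograms

Divide $Q$ into $k^d$ cells $S$ of side $1/k$, and write $n=N/k^d$. Let $b_k$ be the histogram, equal to $k^dm(S)$ on $S$. Define

$$
\begin{aligned}
D_k&=W_1(m,b_k),\\
U_k&=\sup\{\langle\phi,f\rangle:\ \text{on each cell, $\phi$ is 1-Lipschitz with mean zero}\},\\
V_k&=\sup\{\langle\phi,f\rangle:\ \phi\text{ is 1-Lipschitz and vanishes on all cell boundaries}\}.
\end{aligned} \tag{2}
$$

The radius we propose is

$$
\hat\theta=D_{k_*},\qquad k_*=\lceil N^{1/(2\alpha+d)}\rceil. \tag{3}
$$

Note that $k^{-\alpha}\le n^{-1/2}$ whenever $k\ge k_*$. For lower bounds we use $a^{(q)}(x)=1+c_0q^{-\alpha}\cos(2\pi qx_1)$, where $c_0>0$ is so small that $a^{(q)}\in\mathcal A$ for all integers $q\ge1$.

**Lemma 2 (Grid estimates).**

*(i) $\mathbb E\|b_k-a_0\|_2^2\le C(n^{-1}+k^{-2\alpha})$.*

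*(ii) $\mathbb EU_k\le C\omega(n)/k$, and $U_k$ and $V_k$ have variance at most $C/(Nk^2)$.*

*(iii) $V_k-\|b_k-a_0\|_1/k\le D_k\le U_k+Ck^{-1-\alpha}$.*

*(iv) $\mathcal E(\theta)\ge k(V_k-\theta)$.*

*(v) If $a_0=a^{(q)}$, then $\mathbb E\|b_q-1\|_2^2=q^d/N$. On $\Omega$, every $\theta\ge D_q$ satisfies $\mathcal E(\theta)\ge cq^{-\alpha}-C\|b_q-1\|_2$.*

*(vi) If $d=1$ and $k\le N$, then $\mathbb EV_k\ge c_1(kN)^{-1/2}$ for a constant $c_1\in(0,1]$.*

*Proof.* Part (i) is the usual bias–variance bound. Part (ii) follows from (F1), rescaled to each cell, and from (F2).

If $\bar\phi$ denotes the cellwise average of $\phi$, then
$$\langle\phi,m-b_k\rangle=\langle\phi-\bar\phi,f\rangle+\langle\phi-\bar\phi,a_0\rangle.$$
The last term is $O(k^{-1-\alpha})$ for 1-Lipschitz $\phi$, which gives the upper bound in (iii). The functions defining $V_k$ are bounded by $1/(2k)$. Testing them against $m-b_k$ and against $m-\hat a$ gives the rest of (iii), and (iv).

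In (v), $a^{(q)}$ has mean $1$ on each cell of side $1/q$, and $\|a^{(q)}-1\|_1=2c_0q^{-\alpha}/\pi$. Now apply Lemma 1(i).

For (vi), we have $V_k\ge\sum_S|Z_S|$, where $Z_S=\int_S\mathrm{dist}(x,\partial S)\,f(dx)$. Each $Z_S$ has second moment at least $c/(Nk^3)$ and, since $k\le N$, fourth moment at most $C/(Nk^3)^2$. Hölder's inequality gives $\mathbb E|Z_S|\ge c(Nk^3)^{-1/2}$. ∎

### 3.3. Sharp Estimates in Higher Dimensions

For $d\ge2$ put

$$
\tau_k=\beta\,\frac{\omega(n)}{k}\int_Q a_0^{1-1/d},\qquad \tau=\tau_1=\beta\,\omega(N)\int_Q a_0^{1-1/d}.
$$

If $d\ge3$, then $\tau_k=\tau$. If $d=2$, then $\tau_k/\tau=\sqrt{\log(2+n)/\log(2+N)}$.

**Lemma 3 (Distances at a given resolution).** *Let $d\ge2$, $k\to\infty$ and $n=N/k^d\to\infty$.*

*(i) The ratios $U_k/\tau_k$, $V_k/\tau_k$ and $W/\tau$ tend to $1$ in probability, and so does $D_k/\tau_k$ if $k\ge k_*$. When $d\ge3$, the error is $O_P(N^{-c})$ for $W/\tau$ and $O_P(k^{-c}+n^{-c})$ for the other ratios.*

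*(ii) Let $d=2$, let $s>0$ be small and fixed, and assign to each cell a deterministic vector $z_S$ with $|z_S|\le s$. W.h.p. there is a Lipschitz function $\psi$, vanishing on all cell boundaries, such that $|z_S+\nabla\psi|\le1$ on each $S$ and*
$$\langle\psi,f\rangle\ge(1-Cs^{3/2})\tau_k .$$
*Here $C$ does not depend on $s$.*

Part (ii) says that tilting a transport potential costs nothing to first order. It will show that in the plane, at the critical radius, no budget is left for flattening the intensity. For $d\ge3$, the next result plays this role.

**Proposition 2 (Rigidity).** *Let $d\ge3$, $r=N^{-1/d}$ and $\eta>0$. Let $a$ be a random density of mass $M$ with*
$$\|a-a_0\|_1=O_P(N^{-\eta}),\qquad W_1(a,m)\le\tau+O_P(rN^{-\eta}),$$
*and let $b$ be another such density. Then $W_1(a,b)=O_P(rN^{-c})$.*

*Proof.* Let $\pi_a(dx,dy)$ and $\pi_b(dx,dy)$ be optimal couplings of $a$ and $b$ with $m$. We show that they nearly coincide. Every bound on $\pi_a$ below also holds for $\pi_b$.

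*Step 1: long moves are rare.* Let $R=N^\varepsilon$, where $0<\varepsilon\le\varepsilon_0=\min\{\eta/2,1/(2d)\}$. Let $\phi_R$ attain $V_k$ for $k=\lceil1/(Rr)\rceil$, so that $|\phi_R|\le Rr/2$. Define the slack
$$s_R(x,y)=|x-y|-\phi_R(y)+\phi_R(x)\ \ge\ (|x-y|-Rr)_+ .$$
By Lemma 3(i), there is $c\in(0,1]$, independent of $\varepsilon$, such that
$$\int s_R\,d\pi_a=W_1(a,m)-V_k+\langle\phi_R,a-a_0\rangle=O_P(rR^{-c}).$$
Consequently,

$$
\int_{|x-y|>2Rr}|x-y|\,d\pi_a=O_P(rR^{-c}). \tag{4}
$$

Let $s$ be the slack for $\varepsilon=\varepsilon_0$, and put $\delta=N^{-c\varepsilon_0/2}$. Then $\pi_a(s>\delta r)=O_P(\delta)$. From now on, take $R=N^\varepsilon$ with $\varepsilon$ so small that $R^{2d+1}\delta\le1$.

*Step 2: most locations have at most one destination.* Call a data point $y$ a *destination* of $x$ if $|x-y|\le2Rr$ and $s(x,y)\le\delta r$. Let $H$ be the set of $x$ with at least two destinations.

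If $y\ne y'$ are destinations of $x$, then $\Delta=|y-y'|\le4Rr$, and $|x-y|-|x-y'|$ lies in an interval of length $2\delta r$ that does not depend on $x$. On the sphere $|x-y|=p$ we have $|x-y'|^2=p^2+\Delta^2-2p\Delta\cos\vartheta$. Hence $\cos\vartheta$ is confined to an interval of length at most $C(Rr)(\delta r)/(p\Delta)$.

For $d\ge3$, $\cos\vartheta$ has a bounded density under the uniform law on the sphere. Integrating over $p\le2Rr$ shows that these $x$ have volume at most $C(Rr)^d\delta r/\Delta$. The expected sum of this bound over all pairs of data points with $\Delta\le4Rr$ is at most
$$CN^2(Rr)^{2d-1}\delta r=CR^{2d-1}\delta .$$
Thus $|H|=O_P(R^{-2})$.

*Step 3: comparison of the couplings.* Let $G$ be the set of pairs $(x,y)$ such that $y$ is the only destination of $x$. By (4) and Step 2,
$$\pi_a(G^c)\le O_P(R^{-1-c})+O_P(\delta)+e^L|H|+\|a-a_0\|_1=O_P(R^{-1-c}).$$
Since $G$ is a graph over $x$, a signed measure on $G$ has the same total variation as its first marginal. Therefore
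$$|\pi_a-\pi_b|(Q^2)\le\|a-b\|_1+2\pi_a(G^c)+2\pi_b(G^c)=O_P(R^{-1-c}).$$
The couplings have the same second marginal, so every $\phi\in\mathcal L$ satisfies
$$\langle\phi,a-b\rangle=\int(\phi(x)-\phi(y))\,d(\pi_a-\pi_b)\le\int|x-y|\,d|\pi_a-\pi_b|.$$
Splitting at $|x-y|=2Rr$ and using (4) bounds the last integral by $O_P(rR^{-c})$. ∎

## 4. Critical Radii

### 4.1. Risk on the Line

**Theorem 1 (Risk at every radius).** *Let $d=1$. For all large $N$ and all deterministic $\theta\in[1/N,1]$,*
$$c\Big(\frac1{N\theta}+\theta^\gamma\Big)\le\sup_{a_0\in\mathcal A}\mathbb E\,\mathcal E(\theta)\le C\Big(\frac1{N\theta}+\theta^\gamma\Big).$$

*Proof.* For the upper bound, take
$$k=\big\lceil K\max\{(N\theta^2)^{-1},\ \theta^{-1/(1+\alpha)}\}\big\rceil$$
with $K$ a large constant. Lemma 2(ii) gives $\mathbb EU_k+Ck^{-1-\alpha}\le\theta/2$. By Lemma 2(iii) and Chebyshev's inequality,
$$\mathbb P(D_k>\theta)\le \frac{C}{Nk^2\theta^2}\le\frac Ck\le C\theta^\gamma .$$
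Use Lemma 1(iii) with $b=b_k$ on $\Omega\cap\{D_k\le\theta\}$, and use $\mathcal E\le M+e^L$ elsewhere. This gives $\mathbb E\,\mathcal E\le C(\sqrt{k/N}+\theta^\gamma)$. The upper bound follows because $k/N\le C\big((N\theta)^{-2}+\theta^\gamma(N\theta)^{-1}\big)$.

For the lower bound, let $\theta_*=N^{-1/(1+\gamma)}$ be the radius at which the two terms agree. Suppose first that $\theta\ge K'\theta_*$, and take $a_0=a^{(q)}$ with $q=\lceil K\theta^{-1/(1+\alpha)}\rceil$. For any $K$, we can make $q^{1+2\alpha}/N$ as small as we wish by increasing $K'$.

Choosing first $K$ and then $K'$ large therefore ensures that $\mathbb ED_q\le Cq^{-1-\alpha}\le\theta/4$, and that $\sqrt{q/N}$ is a small multiple of $q^{-\alpha}$. By Lemma 2(v) and Markov's inequality, $\mathcal E\ge c\theta^\gamma$ with probability at least $1/2$.

If instead $\theta<K'\theta_*$, then $k=\lfloor c_1^2/(4N\theta^2)\rfloor$ lies in $[1,N]$ for large $N$. Lemma 2(vi) gives $\mathbb EV_k\ge2\theta$, and Lemma 2(iv) gives $\mathbb E\,\mathcal E\ge k\theta\ge c/(N\theta)$. ∎

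**Remark 1.** In this range, the minimax rate $N^{-\alpha/(1+2\alpha)}$ is attained exactly when $\theta$ has order $\theta_*=N^{-(1+\alpha)/(1+2\alpha)}$. Lemma 2 gives $\hat\theta=O_P(\theta_*)$, so by Lemma 1(iii) the radius $\hat\theta$ attains this rate in probability.

### 4.2. Consistency

**Theorem 2 (Consistency criterion).** *Let $\theta=\theta_N\to0$ be deterministic. Then $\mathcal E(\theta)\to0$ in probability if and only if*
$$N^{1/d}\theta\to\infty\quad(d\le2),\qquad\qquad \liminf_{N\to\infty}\frac{N^{1/d}\,\theta}{\beta\int a_0^{1-1/d}}\ge1\quad(d\ge3).$$

*Proof.* *Sufficiency.* For $d\le2$, choose $k\ge k_*$ with $n\to\infty$ so slowly that
$$\omega(n)/k=N^{-1/d}n^{1/d}\omega(n)=o(\theta).$$
By Lemma 2, $b_k\in\mathcal B_\theta$ w.h.p. and $\|b_k-a_0\|_2\to0$ in probability. Now apply Lemma 1(iii).

For $d\ge3$, let $k=\lceil KN^{1/d}\rceil$, with $K$ so large that $D_k\le\sqrt d\,M/k\le\tau/2$ on $\Omega$. For fixed $t\in(0,1)$, put $b=(1-t)\bar a+tb_k$. Convexity and Lemma 3(i) give $W_1(b,m)\le(1-t/2+o_P(1))\tau$, so $b\in\mathcal B_\theta$ w.h.p. Also $\mathbb E\|b-a_0\|_2\le Ct+o(1)$. Apply Lemma 1(iii) and let $t\downarrow0$.

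*Necessity.* Pass to a subsequence along which $N^{1/d}\theta$ is bounded if $d\le2$, or along which $\theta/\tau\to\rho<1$ if $d\ge3$. Whenever $k\to\infty$ and $n\to\infty$, we have $V_k-\theta\ge c\,\omega(n)/k$ w.h.p. This follows from Lemma 2(ii) and (vi) for $d=1$, and from Lemma 3(i) for $d\ge2$.

Lemma 2(iv) now gives $\mathcal E(\theta)\ge c\,\omega(n)$ w.h.p. Since $n$ may diverge arbitrarily slowly, $1/\mathcal E(\theta)=O_P(1)$ along the subsequence. ∎

### 4.3. The Critical Ratio

Define $\rho_*=\sqrt{\alpha/(1+\alpha)}$ if $d=2$, and $\rho_*=1$ if $d\ge3$.

**Theorem 3 (Critical ratio).** *Let $d\ge2$. Let $\theta$ be a possibly random radius with $\theta/W\to\rho\in[0,\infty)$ in probability.*

*(i) [Below the critical ratio] If $\rho<\rho_*$, then $\mathcal E(\theta)=N^{-\rho^2/2+o_P(1)}$ when $d=2$, and $1/\mathcal E(\theta)=O_P(1)$ when $d\ge3$.*

*(ii) [Above the critical ratio] If $\rho>\rho_*$, then $\mathcal E(\theta)=O_P(\omega(N)^\gamma)$. This is sharp: for every $\rho'>\rho_*$, there is a sequence of intensities in $\mathcal A$ under which*
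$$\inf_{\theta'\ge\rho'W}\mathcal E(\theta')\ge c\,\omega(N)^\gamma\quad\text{w.h.p.}$$

*(iii) [At the critical ratio] We have $\hat\theta/W\to\rho_*$ in probability, and $\mathcal E(\hat\theta)=o_P(\omega(N)^\gamma)$. When $d\ge3$, both $\mathcal E(\hat\theta)$ and $\mathcal E(W)$ are $O_P(N^{-c}\omega(N)^\gamma)$.*

*Proof.* Write $w=\omega(N)$, so that $\tau$ has order $w$. The definition of $k_*$ gives $\tau_{k_*}/\tau\to\rho_*$, and hence $\hat\theta/W\to\rho_*$ by Lemma 3(i). It also gives

$$
k_*^{-1}=o(w^{1/(1+\alpha)}),\qquad \|b_{k_*}-a_0\|_2=O_P(k_*^{-\alpha})=o_P(w^\gamma). \tag{5}
$$

When $d\ge3$, both estimates hold with a power of $N$ to spare, because $2\alpha+d<d(1+\alpha)$.

(i) For $d\ge3$, the necessity argument in Theorem 2 applies unchanged. For $d=2$, fix $\rho'\in(0,\rho_*)$ and take $k=\lceil N^{(1-\rho'^2)/2}\rceil\ge k_*$. By Lemma 3(i), both $V_k/W$ and $D_k/W$ tend to $\rho'$.

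If $\rho'>\rho$, then Lemma 2(iv) gives $\mathcal E(\theta)\ge k/\sqrt N\ge N^{-\rho'^2/2}$ w.h.p. If $\rho'<\rho$, then $b_k\in\mathcal B_\theta$ w.h.p., and Lemma 1(iii) gives
$$\mathcal E(\theta)=O_P(n^{-1/2}+w^\gamma)=O_P(N^{-\rho'^2/2}).$$
Let $\rho'\to\rho$ from each side. If $\rho=0$, use the upper bound $\mathcal E\le M+e^L$ instead.

(ii) Here $b_{k_*}\in\mathcal B_\theta$ w.h.p., so the upper bound follows from Lemma 1(iii) and (5).

For the lower bound, take $a_0=a^{(q)}$ with $q=\lceil Kw^{-1/(1+\alpha)}\rceil$. Then $q=o(k_*)$ and $\tau_q/\tau\to\rho_*$. Lemmas 2(iii) and 3(i) give
$$D_q\le(\rho_*+C/K+o_P(1))W,$$
which is below $\rho'W$ w.h.p. if $K$ is large. Since $\sqrt{q^d/N}=o(q^{-\alpha})$, Lemma 2(v) proves the claim.

(iii) Suppose first that $d\ge3$. Let $(\theta,b)$ be either $(\hat\theta,b_{k_*})$ or $(W,\bar a)$. In both cases $b\in\mathcal B_\theta$, $\theta=\tau(1+O_P(N^{-c}))$ and $\|b-a_0\|_2=O_P(N^{-c}w^\gamma)$. Lemma 1(iii) gives $\mathcal E(\theta)=O_P(w^\gamma)$.

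Thus $b$ and $\hat a_\theta$ satisfy the hypotheses of Proposition 2, and $W_1(b,\hat a_\theta)=O_P(N^{-c}w)$. A second application of Lemma 1(iii) gives the result.

Now let $d=2$, $k=k_*$, $b=b_k$ and $\hat a=\hat a_{\hat\theta}$. Again $\mathcal E=\mathcal E(\hat\theta)=O_P(w^\gamma)$, so $\mathcal E/k=o_P(w)$ by (5). Fix small $\varepsilon,s>0$, put $\ell=\varepsilon w^{1/(1+\alpha)}$, and let $g=g_\ell$ be the function from Lemma 1(ii).

Apply Lemma 3(ii) with $z_S$ equal to $s\nabla g$ at the center of $S$. The resulting $\psi$ satisfies $|\psi|\le1/k$ and
$$\mathrm{Lip}(sg+\psi)\le1+C/(k\ell)=1+o(1).$$
Testing $sg+\psi$ against $m-\hat a$ yields, w.h.p.,
$$s\langle g,m-\hat a\rangle\le(1+o(1))D_k-\langle\psi,f\rangle+\mathcal E/k\le\big(Cs^{3/2}+o_P(1)\big)w .$$

Since $g$ is deterministic, $\langle g,m-b\rangle=\langle g-\bar g,m\rangle$ has mean $O(k^{-1-\alpha})$ and variance $O(1/(Nk^2))$. It is therefore $o_P(w)$, and
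$$\langle g,b-\hat a\rangle\le(C\sqrt s+o_P(1))\,w .$$
As $s$ is arbitrary, $\langle g,b-\hat a\rangle_+=o_P(w)$. Lemma 1(ii) and (5) now give $\mathcal E^2\le(C\varepsilon^{2\alpha}+o_P(1))w^{2\gamma}$. Let $\varepsilon\downarrow0$. ∎

## 5. Discussions

### 5.1. The Role of the Dimension

The estimator needs enough budget to remove the sampling noise at scales below $1/k_*$. Any further budget can be spent on flattening the signal.

On the line, the distance to the truth comes from the largest scales, so the useful share of it vanishes. In the plane, all dyadic scales contribute equally to the squared distance, and the useful scales form a fraction $\alpha/(1+\alpha)$ of them. For $d\ge3$, the distance comes from the smallest scales, so asymptotically all of it is needed.

Lemma 2(iv) uses only that $\hat a_\theta\in\mathcal B_\theta$. The lower bounds for small radii therefore apply to every procedure that selects an intensity from the ball.

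### 5.2. Limitations

For $d\ge2$ we identify the best ratio, but not the exact error at that ratio. In the plane, our bound exceeds the minimax rate $N^{-\alpha/(2\alpha+2)}$ by a factor $o((\log N)^{\gamma/2})$. For $d\ge3$, the exponent gained in Theorem 3(iii) is small, and we do not claim minimax optimality.

The rule $\hat\theta$ requires $\alpha$, but not $L$, $\beta$ or $\int a_0^{1-1/d}$. We have not analyzed cross-validation.

## 6. Conclusions

The robust intensity estimator of [13] is consistent without any discretization, provided that its radius is chosen correctly. The radius $N^{-1/2}$ is too large on the line and is inconsistent in every higher dimension. For Lipschitz intensities, the right ratio of the radius to the distance from the truth tends to $0$ for $d=1$, to $1/\sqrt2$ for $d=2$, and to $1$ for $d\ge3$.

## Appendix A. Proofs for Section 3.3

### A.1. Auxiliary Results

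Let $d\ge2$, and let $\Pi_n$ be a Poisson process on $Q$ with constant intensity $n$. Put
$$F_n=\frac{\Pi_n-n\,dx}{n\,\omega(n)},\qquad \sigma_n=\frac{1}{\sqrt n\,\omega(n)} .$$
Then $\sigma_n\to0$, polynomially fast if $d\ge3$. For $v\in\mathbb R^d$ and $|z|\le1$, define

$$
\begin{aligned}
A_n(v)&=\mathbb E\sup_{\phi\in\mathcal L}\Big\{\langle\phi,F_n\rangle+v\cdot\int_Q\nabla\phi\Big\},\\
B_n(z)&=\mathbb E\sup\big\{\langle\psi,F_n\rangle:\ \psi\text{ Lipschitz},\ \psi|_{\partial Q}=0,\ |z+\nabla\psi|\le1\big\}.
\end{aligned}
$$

Both functions are invariant under coordinate reflections and permutations, and $B_n$ is concave. Together with (F1), this gives $0\le B_n(z)\le B_n(0)\le C$.

**Lemma 4 (Affine boundary values).** *For $|v|\le1$ and large $n$,*
$$A_n(v)\le\sup_{|z|\le1}\{B_n(z)+v\cdot z\}+C\sigma_n^{2/(3d+2)} .$$

*Proof.* Let $k=\lfloor\sigma_n^{-2/(3d+2)}\rfloor$ and $h=1/k$. If $E\subset Q$ lies in a cube of side $t\le1$, then (F1) and the inequality $t\,\omega(nt^d)\le\omega(n)$ give

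$$
\mathbb E\sup\{\langle\psi1_E,F_n\rangle:\mathrm{Lip}(\psi)\le4,\ |\psi|\le t\}\le Ct^d . \tag{6}
$$

For a 1-Lipschitz function $\chi$ on a cube $S\subset Q$, let
$$Y(\chi,S)=\sup\{\langle\psi1_S,F_n\rangle:\ |\psi|\le h^3\text{ and }\mathrm{Lip}(\chi+\psi)\le1\text{ on }S\}.$$
This is nonnegative, and it is concave and upper semicontinuous in $\chi$.

*Step 1: a deterministic profile.* The set $\mathcal L$ has an $h^3$-net in the uniform norm with at most $\exp(Ch^{-3d})$ elements. If $\|\phi-\chi\|_\infty\le h^3$, the divergence theorem gives
$$\langle\phi,F_n\rangle+v\cdot\!\int\nabla\phi\le Z_\chi+v\cdot\!\int\nabla\chi+Ch^3,\qquad Z_\chi=\langle\chi,F_n\rangle+Y(\chi,Q).$$
Adding a point changes $Z_\chi$ by at most $\delta=C/(n\omega(n))$. The choice $t=h^{-3d-1}$ satisfies $t\delta\le1$ for large $n$, so (F2) yields
$$\mathbb E\max_\chi(Z_\chi-\mathbb EZ_\chi)\le Ch^{-3d}/t+C\sigma_n^2t\le Ch,$$
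where $\chi$ ranges over the net. Hence some deterministic $\chi\in\mathcal L$, with $z=\int_Q\nabla\chi$, satisfies
$$A_n(v)\le\mathbb EY(\chi,Q)+v\cdot z+Ch .$$

*Step 2: averaging the profile.* Let $S_0=[0,h]^d$ and $y\in S_0$. The cubes $x+S_0$ with $x\in y+h\{0,\dots,k-2\}^d$ lie in $Q$. The rest of $Q$ splits into at most $Ck^{d-1}$ sets, each contained in a cube of side $h$. By (6) and stationarity,
$$\mathbb EY(\chi,Q)\le\sum_x\mathbb EY(\chi(x+\cdot),S_0)+Ch .$$
Average over $y$ and use concavity. This gives
$$\mathbb EY(\chi,Q)\le k^d\,\mathbb EY(\tilde\chi,S_0)+Ch,$$
where $\tilde\chi$ is the average of $\chi(x+\cdot)$ over $x\in[0,1-h]^d$. On $S_0$ we have $|\nabla\tilde\chi-z|\le C_1h$, for some $C_1\ge1$.

*Step 3: cutting off.* A function $\psi$ admissible for $Y(\tilde\chi,S_0)$ satisfies $|z+\nabla\psi|\le1+C_1h$. Truncate it at the levels $\pm h\,\mathrm{dist}(\cdot,\partial S_0)$. The result vanishes on $\partial S_0$ and obeys the same gradient bound.

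The truncation changes $\psi$ only within distance $h^2$ of $\partial S_0$. This layer consists of at most $Ck^{d-1}$ cubes of side $h^2$, so by (6) the expected loss is at most $Ch^{d+1}$.

Divide the truncated function by $1+C_1h$, and paste such functions over all $k^d$ cells. With $z'=z/(1+C_1h)$, we obtain
$$k^d\,\mathbb EY(\tilde\chi,S_0)\le(1+C_1h)B_n(z')+Ch .$$
Combining the three steps gives $A_n(v)\le B_n(z')+v\cdot z'+Ch$. ∎

**Lemma 5 (Limits and tilts).**

*(i) Both $A_n(0)$ and $B_n(0)$ tend to $\beta$. If $d\ge3$, the errors are $O(n^{-c})$.*

*(ii) If $d=2$, then $\liminf_n\inf_{|z|\le s}B_n(z)\ge\beta-Cs^{3/2}$ for all small $s>0$.*

*Proof.* (i) Conditioning on the number of points and using (F3) gives $A_n(0)\to\beta$. Subtracting the mean of $\psi$ gives $B_n(0)\le A_n(0)+C\sigma_n$. With Lemma 4, this shows $|A_n(0)-B_n(0)|\le C\sigma_n^c$.

If $d\ge3$, divide $Q$ into $2^d$ equal cubes. Pasting test functions gives $B_n(0)\le B_{2^dn}(0)$. Restricting test functions and subtracting their means gives $A_{2^dn}(0)\le A_n(0)+C\sigma_n$. Iterating yields $B_n(0)\le\beta\le A_n(0)+C\sigma_n$, which proves the rate.

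(ii) We first show that there is $c_2>0$ such that

$$
\liminf_n A_n(\kappa\mathbf e_1)\ge\beta+2c_2\kappa^3\qquad(0<\kappa\le1). \tag{7}
$$

Fix $t\in(0,1]$, and put $k=\lceil n^{t/2}\rceil$, $h=1/k$, $n'=nk^2$ and $f'=\Pi_{n'}/n'-dx$. Bars denote averages over cells of side $h$. Let $j=\nabla u$, where $-\Delta u=\bar f'-f'(Q)$ with Neumann boundary conditions. For $\phi\in\mathcal L$,

$$
\langle\phi,f'\rangle=\langle\phi-\bar\phi,f'\rangle+\int\nabla\phi\cdot j . \tag{8}
$$

The cosine expansion gives $\|\nabla j\|_2\le\|\bar f'\|_2$. By the Poincaré inequality on each cell, $\mathbb E\|j-\bar j\|_2\le Ch/\sqrt n$.

By reflection, the Neumann Green function of the square has gradient at most $C/|x-y|$. Hence $j(x)=\int K(x,y)f'(dy)$ with $|K(x,y)|\le C/(|x-y|+h)$. The fourth-moment formula for Poisson integrals gives
$$\mathbb E|j(x)|^4\le C\Big[\Big(\frac{\log 2k}{n'}\Big)^2+\frac{k^2}{n'^3}\Big]\le C\Big(\frac{\log 2k}{n'}\Big)^2 .$$
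Thus $v_S=\bar j|_S/(h\,\omega(n))$ satisfies $\mathbb E|v_S|^4\le Ct^2$ for large $n$.

Rescale the process in the cell $S$ to $Q$, and let $X_S(v)$ be the resulting random supremum in the definition of $A_n(v)$. It is convex and 1-Lipschitz in $v$. The disc of radius $\kappa/2$ lies in the convex hull of the points $\pm\kappa\mathbf e_i$. Hence, for all $v$ simultaneously,
$$X_S(v)\le\max_{i,\pm}X_S(\pm\kappa\mathbf e_i)+(|v|-\kappa/2)_+\le\max_{i,\pm}X_S(\pm\kappa\mathbf e_i)+8|v|^4/\kappa^3 .$$
By (F2) and symmetry, the maximum has expectation $A_n(\kappa\mathbf e_1)+O(\sigma_n)$. Taking suprema and expectations in (8) now gives
$$\frac{\omega(n')}{h\,\omega(n)}A_{n'}(0)\le h^2\sum_S\mathbb EX_S(v_S)+C\sigma_n\le A_n(\kappa\mathbf e_1)+\frac{Ct^2}{\kappa^3}+C\sigma_n .$$
The left side tends to $\beta\sqrt{1+t}\ge\beta+\beta t/3$. Choosing $t$ to be a small multiple of $\kappa^3$ proves (7).

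By (7), Lemma 4 and part (i), for large $n$ there is a $z$ with
$$B_n(z)+\kappa z_1\ge B_n(0)+c_2\kappa^3 .$$
Symmetry and concavity give $B_n(z)\le B_n(z_1\mathbf e_1)\le B_n(0)$. Therefore $z_1\ge c_2\kappa^2$ and $B_n(z_1\mathbf e_1)\ge B_n(0)-\kappa z_1$. By concavity,
$$B_n(c_2\kappa^2\mathbf e_1)\ge B_n(0)-c_2\kappa^3 .$$
Symmetry and concavity extend this bound to the disc of radius $s=c_2\kappa^2/2$. ∎

### A.2. Proof of Lemma 3

The quantities $U_k$ and $V_k$, and the supremum of $\langle\psi,f\rangle$ in part (ii), are sums of suprema over individual cells. By (F2), each has standard deviation at most $C/(k\sqrt N)\le Ck^{-d/2}\tau_k$. It therefore suffices to estimate their means.

On a cell $S$, split $Nm$ into a homogeneous Poisson process with intensity $Na_S$, where $a_S=\min_Sa_0$, and a remainder with mean mass at most $Ck^{-\alpha}n$. By (F1) and the monotonicity of $\sqrt n\,\omega(n)$, the centered remainders change each total expectation by at most $Ck^{-\alpha/2}\tau_k$.

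By scaling, the homogeneous process on $S$ contributes $k^{-1-d}a_S\,\omega(na_S)$ times $A_{na_S}(0)$, $B_{na_S}(0)$ or $B_{na_S}(z_S)$, respectively. Uniformly over the cells,
$$\omega(na_S)=(1+o(1))\,a_S^{-1/d}\,\omega(n),$$
with no error term when $d\ge3$. Also $\sum_Sk^{-d}a_S^{1-1/d}=\int a_0^{1-1/d}+O(k^{-\alpha})$. Summing over the cells and applying Lemma 5 proves part (ii) and the claims about $U_k$ and $V_k$.

If $k\ge k_*$, the error terms in Lemma 2(iii) are $O_P(n^{-1/2}/k)=O_P(\sigma_n\tau_k)$. This proves the claim about $D_k$.

Finally, $\|\bar a-a_0\|_1=|f(Q)|$, so for every $k$,
$$V_k-C|f(Q)|\le W\le U_k+C\sum_S|f(S)| .$$
Take $k=\lceil\sigma_N^{-1/d}\rceil$. Then $\tau_k/\tau\to1$, and
$$\mathbb E\sum_S|f(S)|\le C\sqrt{k^d/N}\le C\sigma_N^{1/2}\tau .$$
When $d\ge3$, both $k$ and $N/k^d$ grow like positive powers of $N$. The claims about $W$ follow. ∎
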